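# THE SPLITTING OF A REGULAR LOCAL MINIMIZER: SHARP COUNTS IN THE FINITE CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that constraint regularity, and the second-order sufficient condition for each multiplier, hold at a local minimizer of a $C^2$ nonlinear program with $n$ variables and $m\ge1$ active inequality constraints. Robinson showed that the minimizer survives small perturbations, but that it may split. We ask into how many pieces. Either arbitrarily small $C^2$ perturbations produce an arc of stationary points, or small perturbations produce at most $2^m-1$ of them; a test on the Hessians of the Lagrangian decides which. Our main result is that, in the second case, the largest possible number of local minimizers is $(1+O(m^{-1/2}))\binom{m-1}{n-1}$, uniformly for $2\le n\le (m+1)/2$, and is asymptotic to $2^m/\sqrt{2\pi m}$ when $n$ is unrestricted. If in addition the Hessians are negative semidefinite and $m>n\ge2$, it is exactly $\binom{m-1}{n-1}$.

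AMS Subject Classification: 90C30, 90C31

Key Words: Nonlinear programming, Stability, Number of local minimizers

## SIGNIFICANCE AND EXPLANATION

When the data of an optimization problem change slightly, a well-behaved solution can be replaced by several nearby ones, and a numerical method may stop at any of them. We find how many there can be, provided that the number of stationary points stays finite. In the worst case the number almost doubles with each additional constraint. That case occurs already for a quadratic program with a repeated linear constraint, and linear perturbations of its constraints reveal only an exponentially small fraction of the worst-case number.

---

**1. Introduction.** We study the number of solutions that appear near a given solution of

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\quad i\in M:=\{1,\dots,m\},\tag{1.1}$$

when the $C^2$ functions $f$ and $g$ of $x\in R^n$ are perturbed. The given solution is placed at the origin, and inactive constraints are discarded, so that $g(0)=0$. We assume $m\ge1$. Equations with independent gradients can be eliminated by the implicit-function theorem, so we do not include any.

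Write $a_i=\nabla g_i(0)$ and $L(x,u)=f(x)+\langle u,g(x)\rangle$. A feasible $x$ is *stationary* if $\nabla_xL(x,u)=0$ and $\langle u,g(x)\rangle=0$ for some multiplier $u\ge0$. Let $U$ be the set of multipliers at the origin, and put $H_u=\nabla^2_{xx}L(0,u)$ and $H_u[h]=\langle h,H_uh\rangle$. We call the origin a *Robinson point* if $U\neq\emptyset$ and the following hold:

- *Regularity:* some vector $e$ satisfies $\langle a_i,e\rangle<0$ for all $i$.
- *Second-order sufficiency:* $H_u[h]>0$ for every $u\in U$ and every nonzero critical $h$. Here $h$ is *critical* if $\langle\nabla f(0),h\rangle=0$ and $\langle a_i,h\rangle\le0$ for all $i$.

Robinson [9, Ths. 2.2, 2.3, 3.1] proved that such a point is a strict local minimizer and an isolated stationary point, and that slightly perturbed problems have local minimizers close to it. In his example at the end of [9, §3], the point splits into two local minimizers and a saddle point. The question addressed here is how far such splitting can go.

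Fix a closed ball $B$ about the origin which contains no other stationary point and on which $\langle\nabla g_i,e\rangle<0$ for all $i$. The parameter $p$ will be the pair of problem functions itself, with the norm of $C^2(B)$, and $p_0$ will denote (1.1). Let $SP(p)$ and $LM(p)$ be the sets of stationary points and of local minimizers in the interior of $B$. By regularity, $LM(p)\subset SP(p)$ for $p$ near $p_0$. Define

$$\sigma=\limsup_{p\to p_0}\#SP(p),\qquad \lambda=\limsup_{p\to p_0}\#LM(p).$$

In Sections 2 and 3 we determine when $\sigma$ is finite, and show that its largest finite value is $2^m-1$. This prepares for the main results, in Section 4. Let $\Lambda(n,m)$ be the largest value of $\lambda$ among Robinson points with $\sigma<\infty$. We prove that, for an absolute constant $c$,

$$\binom{m-1}{n-1}\le\Lambda(n,m)\le\Big(1+\frac c{\sqrt m}\Big)\binom{m-1}{n-1}\qquad\text{if } 2\le n\le\frac{m+1}2,\tag{1.2}$$

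and that

$$\max_n\Lambda(n,m)=\big(1+O(m^{-1/2})\big)\frac{2^m}{\sqrt{2\pi m}}.\tag{1.3}$$

The upper bounds come from a comparison of objective values, which makes certain vectors attached to the minimizers linearly independent modulo 2. The lower bounds come from perturbing the constraints one at a time, on ever smaller scales.

Earlier work can be grouped by its assumptions. Under a strengthened second-order condition no splitting occurs; this belongs to Kojima's theory of strong stability [5], for which see also [4]. For the linear complementarity problem, Murty [8] showed that the solution set is finite for every right-hand side exactly when all principal minors are nonzero. That result is the model for the part of our finiteness test dealing with independent gradients.

For a quadratic function on a simplex with $m$ vertices, the supports of the strict local minimizers form an antichain, so Sperner's bound $\binom m{\lfloor m/2\rfloor}$ applies [3]. The constructions in [2] grow only like about $1.49^m$. By (1.3), finite splitting of a Robinson point reaches, asymptotically, exactly one half of Sperner's number. Our examples have dependent gradients, and we do not determine the growth rate when the gradients are required to be independent.

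Finally, $\binom{m-1}{n-1}$ is the number of bounded cells of a generic arrangement of $m$ hyperplanes in $R^{n-1}$. Bounds of this kind for the holes in a union of convex sets go back to Kovalev [6], and a homological proof is given in [1]. Theorem 4.1 is related to that argument, but it uses no convexity and it counts minimizers at all levels of the objective together.

**2. A second-order condition for finite splitting.** From now on the origin is a Robinson point. For $I\subset M$ put

$$U_I=\{u\in U\mid u_i=0\text{ for } i\notin I\},\qquad K_I=\{h\mid\langle a_i,h\rangle=0\text{ for } i\in I\}.$$

We call $I$ independent or dependent according as the vectors $a_i$, $i\in I$, are so. If $I$ is independent, $U_I$ has at most one element.

Multiplication by $e$ shows that the solutions $u\ge0$ of $\nabla_xL(x,u,p)=0$ are uniformly bounded for $x\in B$ and $p$ near $p_0$. In particular $U$ is a polytope, and by compactness $SP(p)$ shrinks to the origin as $p\to p_0$.

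Several proofs will lead to the following situation. We have $p_k\to p_0$, distinct points $x_k,x_k'$ tending to $0$, and vectors $u_k,v_k\ge0$ with

$$\nabla_xL(x_k,u_k,p_k)=\nabla_xL(x'_k,v_k,p_k)=0.$$

Put $t_k=|x_k'-x_k|$. Passing to a subsequence, we may suppose that $u_k\to u\in U$, $v_k\to v\in U$ and $(x_k'-x_k)/t_k\to h$. Suppressing the argument $p_k$, we obtain from Taylor's formula

$$\begin{aligned}L(x_k',u_k)-L(x_k,u_k)&=\tfrac12t_k^2\,(H_u[h]+o(1)),\\ L(x_k,v_k)-L(x_k',v_k)&=\tfrac12t_k^2\,(H_v[h]+o(1)),\end{aligned}\tag{2.1}$$

$$\big(g_i(x_k')-g_i(x_k)\big)/t_k\to\langle a_i,h\rangle.\tag{2.2}$$

LEMMA 2.1: *Suppose also that $x_k$ and $x_k'$ are stationary, with multipliers $u_k$ and $v_k$. Then:*

*(a) $H_u[h]+H_v[h]\le0$, and $\langle a_i,h\rangle=0$ whenever $u_i+v_i>0$;*

*(b) it is impossible that $g(x_k)=0$ for all $k$.*

PROOF: Adding the equations (2.1) gives

$$\langle u_k,g(x_k')\rangle+\langle v_k,g(x_k)\rangle=\tfrac12t_k^2\,(H_u[h]+H_v[h]+o(1)).$$

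Every summand on the left is nonpositive. This proves the inequality and shows that each summand is $O(t_k^2)$. If $u_i>0$, then $g_i(x_k)=0$ for large $k$ and $g_i(x_k')=O(t_k^2)$, so $\langle a_i,h\rangle=0$ by (2.2). The case $v_i>0$ is symmetric.

It follows that $\langle\nabla f(0),h\rangle=0$. If $g(x_k)=0$ for all $k$, then (2.2) shows that $h$ is critical, and (a) contradicts second-order sufficiency. ∎

DEFINITION 2.2: *Condition (F) holds if, for every $I\subset M$ and every $u\in U_I$,*

*(i) the form $H_u$ is nonsingular on $K_I$ when $I$ is independent;*

*(ii) the form $H_u$ is positive definite or negative definite on $K_I$ when $I$ is dependent and $\dim K_I\ge2$.*

Nothing is required of dependent sets with $\dim K_I\le1$. We first show that (F) is necessary for finiteness. The device of exploiting a dependence by perturbing the gradients is familiar from the theory of strong stability.

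THEOREM 2.3: *If (F) fails, then $SP(p)$ contains an arc for some $p$ arbitrarily close to $p_0$.*

PROOF: Let (F) fail for $I$ and $u$. Let $A$ be the matrix with rows $a_i$, $i\in I$, and let $G[h]$ be the vector with components $\langle h,\nabla^2g_i(0)h\rangle$, $i\in I$. We claim that there are matrices $\hat A$ arbitrarily close to $A$ for which the system

$$\hat Ah=0,\qquad \hat Az+G[h]=0,\qquad H_uh+\hat A^T\mu=0\tag{2.3}$$

has a solution $(h,z,\mu)$ with $h\ne0$.

If (i) fails, take $\hat A=A$, which is surjective. If (ii) fails, choose $0\ne h\in K_I$ with $H_u[h]=0$. The projection of $H_uh$ on $K_I$ is orthogonal to $h$. Since $\dim K_I\ge2$, it is a multiple (possibly zero) of some nonzero $a\in K_I\cap h^\perp$. Likewise, the projection of $G[h]$ on $\ker A^T$ is a multiple of some nonzero $b\in\ker A^T$. For $\hat A=A+\varepsilon ba^T$ with $\varepsilon>0$ we have $\hat Ah=0$ and

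$$\operatorname{range}\hat A=\operatorname{range}A+Rb\ni G[h],\qquad\operatorname{range}\hat A^T=K_I^\perp+Ra\ni H_uh.$$

This proves the claim.

For small $\varepsilon>0$, set $\hat g_I(x)=g_I(x)+(\hat A-A)x$, $\hat g_i=g_i-\varepsilon$ for $i\notin I$, $\hat u_i=u_i+\varepsilon$ for $i\in I$, and

$$\hat f=f-\sum_{i\in I}(\hat u_i\hat g_i-u_ig_i).$$

These data are close to $p_0$, and $\hat f+\langle\hat u,\hat g_I\rangle=L(\cdot,u)$.

Let $\gamma(t)=th+\frac12t^2z$, and let $\pi$ be a smooth function near $0$ with $\pi(\gamma(t))=t$. Let $f^\circ,g^\circ$ be the second-order Taylor polynomials of $\hat f,\hat g_I$ at $0$. By (2.3), $g^\circ(\gamma(t))=O(t^3)$. Hence $g^*:=g^\circ-g^\circ\circ\gamma\circ\pi$ agrees with $\hat g_I$ to second order at $0$ and vanishes on $\gamma$. Again by (2.3),

$$r(t):=\nabla f^\circ(\gamma(t))+\sum_{i\in I}(\hat u_i+t\mu_i)\nabla g_i^*(\gamma(t))=O(t^2).$$

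The smooth function

$$\psi(x)=\int_0^{\pi(x)}\langle r(s),\gamma'(s)\rangle\,ds+\big\langle r(\pi(x)),\,x-\gamma(\pi(x))\big\rangle$$

is $O(|x|^3)$ and satisfies $\nabla\psi(\gamma(t))=r(t)$. Put $f^*=f^\circ-\psi$.

Let $\chi$ be a smooth cutoff equal to $1$ near $0$. If a $C^2$ function $w$ vanishes to second order at $0$, then $\chi(x/\rho)w(x)\to0$ in $C^2$ as $\rho\to0$. An arbitrarily small further perturbation therefore replaces $\hat f,\hat g_I$ by $f^*,g^*$ near $0$. For small $t$, the point $\gamma(t)$ is then stationary, with the positive multipliers $\hat u_i+t\mu_i$, $i\in I$. ∎

**3. The number of stationary points.** In this section we assume (F). For each $x\in SP(p)$ choose an extreme point of its multiplier set, and call the support of that multiplier the *label* of $x$. The gradients at $x$ indexed by the label are independent, so a label has at most $n$ elements.

Call $I$ *exceptional* if $|I|=n$, $K_I$ is a line $Rh$, and $H_w[h]=0$ for some $w\in U_I$. We shall use the following observation:

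(E) *If $J$ is dependent, $|J|\le n$, $0\ne h\in K_J$, and $H_u[h]\le0\le H_v[h]$ for some $u,v\in U_J$, then $J$ is exceptional.*

Indeed, $H_w[h]=0$ for a convex combination $w$ of $u$ and $v$, so $\dim K_J=1$ by (F). A dependent set of rank $n-1$ has at least $n$ elements.

LEMMA 3.1: *Let $I$ be exceptional, with $K_I=Rh$. Then:*

*(a) $U_I$ is an edge of $U$, and $I$ is the union of the supports of its elements;*

*(b) for $p$ near $p_0$, at most two points of $SP(p)$ satisfy $g_I(x,p)=0$;*

*(c) there are $i,j\notin I$ with $\langle a_i,h\rangle>0>\langle a_j,h\rangle$.*

PROOF: Let $w\in U_I$ satisfy $H_w[h]=0$, and let $v$ be an extreme point of $U_I$. The support of $v$ extends to a maximal independent $I'\subset I$. Since $K_{I'}=K_I$, (F) gives $H_v[h]\ne0$. Thus $\nu=v-w$ satisfies

$$\sum_i\nu_ia_i=0,\qquad\sum_i\nu_i\langle h,\nabla^2g_i(0)h\rangle\ne0.\tag{3.1}$$

As $I$ has rank $|I|-1$, the face $U_I$ has dimension one. By (E), the dependent set $\operatorname{supp}v\cup\operatorname{supp}w$ has $n$ elements and so equals $I$. This proves (a).

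Choose $l$ with $\nu_l\neq0$. Then $I\setminus\{l\}$ is independent. In a fixed neighborhood of $0$, the equations $g_i(x,p)=0$, $i\in I\setminus\{l\}$, therefore define one arc $c_p(s)$, parametrized by $s=\langle h,x\rangle$ and depending continuously on $p$ in $C^2$. By (3.1), the second derivative of $s\mapsto\langle\nu,g(c_p(s),p)\rangle$ is nonzero for $(s,p)$ near $(0,p_0)$. Rolle's theorem gives (b).

Finally, $\langle\nabla f(0),h\rangle=0$, while second-order sufficiency at $w$ shows that neither $h$ nor $-h$ is critical. This gives (c). ∎

The next lemma is the comparison on which our main count depends. The constraints in $I$ are not assumed to be active at $x'$.

LEMMA 3.2: *The following holds for $p$ near $p_0$. Let $x\in SP(p)$ have a nonexceptional label $I$, and let $x'\in SP(p)$ be different from $x$. If*

$$-\nabla f(x',p)\in\operatorname{cone}\{\nabla g_i(x',p)\mid i\in I\},$$

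*then $f(x',p)>f(x,p)$.*

PROOF: Otherwise we reach the situation of (2.1) with $I$ fixed, $g_I(x_k)=0$, both $u_k$ and $v_k$ supported in $I$, and $\Delta_k:=f(x_k)-f(x_k')\ge0$. With $s_k=-g(x_k')\ge0$, the equations (2.1) read

$$\begin{aligned}\Delta_k+\langle u_k,s_k\rangle&=-\tfrac12t_k^2\,(H_u[h]+o(1)),\\ \Delta_k+\langle v_k,s_k\rangle&=\tfrac12t_k^2\,(H_v[h]+o(1)).\end{aligned}\tag{3.2}$$

Hence $H_u[h]\le0\le H_v[h]$.

Let $J=\{i\in I\mid\langle a_i,h\rangle=0\}$. For $i\in I\setminus J$, the ratio $s_{k,i}/t_k$ has a positive limit by (2.2), so $u_{k,i}$ and $v_{k,i}$ are $O(t_k)$ by (3.2). Thus $u,v\in U_J$. If $J$ were dependent, (E) would make $J=I$ exceptional. So $J$ is independent, $u=v$, and $H_u[h]=0$.

Now (3.2) shows that $u_{k,i}$ and $v_{k,i}$ are in fact $o(t_k)$ for $i\in I\setminus J$. Consequently

$$t_kH_uh+o(t_k)=\nabla_xL(x_k',u_k)=\sum_{i\in J}(u_{k,i}-v_{k,i})\nabla g_i(x_k')+o(t_k).$$

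Divide by $t_k$. Since $J$ is independent the coefficients remain bounded, and in the limit $H_uh\in K_J^\perp$. As $0\neq h\in K_J$, this contradicts (F). ∎

THEOREM 3.3: *Under (F), for $p$ near $p_0$, a nonexceptional label belongs to at most one point of $SP(p)$, an exceptional label to at most two, and $\#SP(p)\le2^m-1$. Hence $\sigma<\infty$ if and only if (F) holds.*

PROOF: If two points had the same nonexceptional label, Lemma 3.2 would give each a greater objective value than the other. Exceptional labels are covered by Lemma 3.1(b).

Suppose that $\#SP(p)\ge2$. By Lemma 2.1(b), $M$ is not a label. Assign to each point its label, except that a second point with an exceptional label $I$ is assigned $I\cup\{i\}$, with $i$ from Lemma 3.1(c). This set has $n+1$ elements, so it is not a label. It omits the index $j$ of that lemma, so it is not $M$.

Multiplying $\nabla_xL(0,u)=0$ by $h$ shows that $U_{I\cup\{i\}}=U_I$. By Lemma 3.1(a), the set $I\cup\{i\}$ therefore determines $I$. We have thus mapped $SP(p)$ injectively into the proper subsets of $M$. The last assertion follows from Theorem 2.3. ∎

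The bound is attained. With $n=m$, consider

$$\text{minimize }\ \tfrac54\Big(\sum x_i\Big)^2-\tfrac12|x|^2-\eta\sum x_i\quad\text{subject to } x\ge0.$$

For $\eta=0$ the origin is a Robinson point. A principal submatrix of the Hessian of order $j$ has no eigenvalues other than $\frac52j-1$ and $-1$, so (F) holds. For $\eta>0$, each nonempty $S\subset M$ gives a stationary point, with coordinates $\eta/(\frac52|S|-1)$ on $S$ and zero elsewhere. The case $m=2$ is Robinson's example in other coordinates. With three variables, merely writing one constraint twice violates (F)(ii) and makes $\sigma$ infinite.

Exceptional labels do occur. The problem of minimizing $\tau$ subject to $\tau\ge\pm y^2$ and $\tau\ge\pm y$ has a Robinson point satisfying (F). Perturb the constraints to $\tau\ge y^2$, $\tau\ge2\eta^2-y^2$ and $\tau\ge\pm y-2\eta$, with $\eta>0$. Then $y=\eta$ and $y=-\eta$ give local minimizers with the same active set.

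**4. The number of local minimizers.** We continue to assume (F). Call $p$ *generic* if at each point of $SP(p)$ the active gradients are independent, their multipliers are positive, and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. The label is then the active set.

It suffices to bound $\#LM(p)$ for generic $p$ near $p_0$. To see this, replace the data $(f,g)$ of an arbitrary $p$ by $(f-\langle a,\cdot\rangle,g-b)$. For each $I$, the map

$$(x,u_I)\mapsto\Big(\nabla f(x)+\sum_{i\in I}u_i\nabla g_i(x),\ g_I(x)\Big)$$

is $C^1$ between spaces of equal dimension. Its critical values form a null set by Sard's theorem, and the images of the hyperplanes $u_i=0$ are also null. So almost every $(a,b)$ gives a generic problem. Moreover, each point of $LM(p)$ is a strict local minimizer, since $SP(p)$ is finite. By regularity it is a limit of feasible points as $(a,b)\to0$, so the minimizers over a small closed ball about it converge to it. A sufficiently small perturbation therefore does not decrease $\#LM(p)$.

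We begin with the principal term. The parity property in its proof is the one behind complementary pivoting, and it also underlies Gromov's method for finding heavily covered points [10].

THEOREM 4.1: *Under (F), for generic $p$ near $p_0$, at most $\binom{m-1}{n-1}$ points of $SP(p)$ have a nonexceptional label with $n$ elements.*

PROOF: Let $Z$ be the space of functions $z$, from the $n$-element subsets of $M$ to the field with two elements, such that

$$\sum_{i\in W}z(W\setminus\{i\})=0\qquad\text{whenever }|W|=n+1.\tag{4.1}$$

Such a function is determined by its values on the sets containing $1$. Hence $\dim Z\le\binom{m-1}{n-1}$.

Let $x^1,\dots,x^N$ be the points in question, in order of nondecreasing objective value, and let $I^1,\dots,I^N$ be their labels. Fix $\alpha$ and write $c_i=\nabla g_i(x^\alpha,p)$. Choose $b$ near $-\nabla f(x^\alpha,p)$ and outside every proper subspace spanned by some of the $c_i$. Put $z^\alpha(I)=1$ if $b\in\operatorname{cone}\{c_i\mid i\in I\}$, and $z^\alpha(I)=0$ otherwise.

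We check (4.1). Suppose that the polyhedron $\{u\in R^W_+\mid\sum u_ic_i=b\}$ is nonempty. By the choice of $b$, the vectors indexed by the support of any of its points span $R^n$. Thus it has dimension one, and its extreme points are precisely its points with $n$ positive coordinates. It is bounded because $\langle c_i,e\rangle<0$. So exactly two terms in (4.1) equal $1$. If the polyhedron is empty, none does. Hence $z^\alpha\in Z$.

Take $b$ close enough to $-\nabla f(x^\alpha,p)$. Then $z^\alpha(I^\alpha)=1$, because the multipliers at $x^\alpha$ are positive. Also, since there are finitely many cones and all are closed, $z^\alpha(I^\beta)=1$ implies

$$-\nabla f(x^\alpha,p)\in\operatorname{cone}\{c_i\mid i\in I^\beta\}.$$

For $\beta\ne\alpha$, Lemma 3.2 then gives $f(x^\alpha,p)>f(x^\beta,p)$, so $\beta<\alpha$. The matrix $(z^\alpha(I^\beta))$ is therefore triangular with unit diagonal, and $N\le\dim Z$. ∎

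For smaller labels we extend the triangle exclusion principle, which Cannings and Vickers [3] proved for problems on a simplex.

LEMMA 4.2: *Under (F), for generic $p$ near $p_0$ and any $C\subset M$ with $|C|\le n-2$, at most two local minimizers have labels of the form $C\cup\{i\}$ with $i\notin C$.*

PROOF: First consider local minimizers for generic $p_k\to p_0$, with a fixed label $I$ of size less than $n$ and with multipliers tending to $u$. We claim that

$$H_u\text{ is positive definite on }K_I\ne\{0\}.\tag{4.2}$$

Along a subsequence, the tangent spaces converge to a subspace of $K_I$ of dimension $n-|I|\ge1$, on which $H_u$ is positive semidefinite. If $I$ is independent, this subspace is $K_I$ and (F)(i) applies. Otherwise $\dim K_I\ge2$ and (F)(ii) applies. This proves (4.2).

If the lemma fails, there are three such sequences, for the same $p_k$, with labels $C\cup\{i_\alpha\}$ and limiting multipliers $u^\alpha$, $\alpha=1,2,3$. The indices $i_\alpha$ are distinct by Theorem 3.3. Fix $\alpha\neq\beta$, and let $h\in K_C$ be the limiting direction from the $\alpha$-th point to the $\beta$-th. By (2.2), $\langle a_{i_\alpha},h\rangle\le0$.

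Suppose that equality holds, and let $J=C\cup\{i_\alpha\}\cup\operatorname{supp}u^\beta$. By Lemma 2.1 and (4.2), $h\in K_J$ and $H_{u^\alpha}[h]>0>H_{u^\beta}[h]$. Hence $u^\alpha\ne u^\beta$, so $J$ is dependent, and $|J|=n$ by (E). This forces $i_\beta\in J$, and then (4.2) gives $H_{u^\beta}[h]>0$, a contradiction. By symmetry we conclude that

$$\langle a_{i_\alpha},h\rangle<0<\langle a_{i_\beta},h\rangle.\tag{4.3}$$

Lemma 2.1 now shows that all three multipliers lie in $U_C$. If $C$ were dependent, (F) and (4.2) would make their Hessians positive definite on $K_C$, contrary to that lemma. So they all equal one multiplier $u$, and $H_u[h]\le0$.

The form $H_u$ is nonsingular on $K_C$. It is positive definite on the hyperplane $K_{C\cup\{i_\alpha\}}$ but not on $K_C$, so it has exactly one negative eigenvalue there. The set $\{h'\in K_C\setminus\{0\}\mid H_u[h']\le0\}$ therefore has two components, $\Gamma$ and $-\Gamma$. By (4.2), each $\langle a_{i_\alpha},\cdot\rangle$ has a constant nonzero sign on $\Gamma$. Two of the three signs agree, which contradicts (4.3) for that pair. ∎

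THEOREM 4.3: *At a Robinson point with $\sigma<\infty$,*

$$\lambda\le\binom{m-1}{n-1}+1+\frac2{m+1}\sum_{j=1}^{n-1}\binom{m+1}j+2m\binom{\lfloor(m+n)/2\rfloor}n,\tag{4.4}$$

$$\lambda\le1+\sum_{j=0}^{n-1}\binom mj.\tag{4.5}$$

*If also $H_u$ is negative semidefinite for every $u\in U$, then $\lambda\le\binom{m-1}{n-1}$.*

PROOF: Let $p$ be generic and near $p_0$. Theorem 4.1 gives the first term of (4.4), and the empty label accounts for the second. For $1\le j\le n-1$, Lemma 4.2 and double counting show that at most $\frac2j\binom m{j-1}=\frac2{m+1}\binom{m+1}j$ minimizers have labels of size $j$.

If an exceptional set exists, the $a_i$ span $R^n$ by Lemma 3.1(c), so $d:=\dim U\le m-n$. If $S$ is the union of the supports of the multipliers, then $d\ge|S|-n$. Thus $U$ has at most $|S|\le d+n$ facets. By McMullen's upper bound theorem [7], a $d$-polytope with at most $d+n$ facets has no more edges than the dual of the cyclic $d$-polytope with $d+n$ vertices. That dual is simple and has at most $2\binom{n+\lfloor d/2\rfloor}n$ vertices. Hence $U$ has at most $m\binom{\lfloor(m+n)/2\rfloor}n$ edges, and Lemma 3.1(a),(b) give the last term of (4.4).

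If every $H_u$ is negative semidefinite, (4.2) excludes minimizers with labels of size less than $n$. Exceptional sets are excluded too: the proof of Lemma 3.1 gives $H_v[h]\ne0$, hence $H_v[h]<0$, at both ends of $U_I$. Only the first term remains.

For (4.5) we use degree theory, as in [5]. The zeros of Kojima's map

$$\Phi_p(x,w)=\big(\nabla_xL(x,w^+,p),\ w-w^+-g(x,p)\big)$$

correspond to stationary points $x$ with multipliers $w^+$, the positive part of $w$. For generic $p$, the Jacobian determinant at a zero has sign $(-1)^\iota$, where $\iota$ is the number of negative eigenvalues of the Hessian of the Lagrangian on the tangent space.

Choose $T>0$ so that $H_u[h]+2T|h|^2>0$ for all $u\in U$ and $h\neq0$. The origin is a Robinson point for each objective $f+t|x|^2$, $0\le t\le T$. By Lemma 2.1(b) and compactness of $[0,T]$, some closed ball $V$ about it contains no other stationary point of any of these problems. Hence, for large $R$, the degree on $\operatorname{int}V\times\{|w|<R\}$ is the same for all of them and for their small perturbations.

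A small generic perturbation of the problem with $t=T$ has at most one stationary point in $V$, by Lemma 2.1(a), and it has a local minimizer there. So the degree is $1$. It follows that $\#LM(p)$ exceeds the number of stationary points with odd $\iota$ by at most one. Those points have distinct labels of size less than $n$, which proves (4.5). ∎

We now show that the principal term is attained.

THEOREM 4.4: *For $m>n\ge2$ there is a concave quadratic program with $n$ variables and $m$ linear constraints having a Robinson point with $\sigma<\infty$ and $\lambda=\binom{m-1}{n-1}$.*

PROOF: Let $d=n-1$, write $x=(y,\tau)\in R^d\times R$, and number the constraints from $0$ to $m-1$. Choose unit vectors $b_1,\dots,b_n\in R^d$ with $\langle b_i,b_j\rangle=-1/d$ for $i\ne j$. Consider

$$\text{minimize }\ \tau-\tfrac12|y|^2\quad\text{subject to }\varphi_i(y)\le\tau\quad(0\le i\le m-1),\tag{4.6}$$

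where in the unperturbed problem $\varphi_i(y)=\langle b_i,y\rangle$ for $1\le i\le n$ and all other $\varphi_i$ vanish.

The origin is stationary, regularity holds with $e=(0,1)$, and there is no nonzero critical vector. If $U_I\ne\emptyset$ then $I\ne\emptyset$, so every nonzero $h=(y,\tau)\in K_I$ has $y\ne0$ and $H_u[h]=-|y|^2<0$. Thus the origin is a Robinson point satisfying (F), and $\lambda\le\binom{m-1}d$ by Theorem 4.3.

We keep $\varphi_0=0$ and perturb the other functions in order. After $\varphi_1,\dots,\varphi_k$ have been chosen, where $k\ge n$, we require for every $A\subset\{1,\dots,k\}$ with $|A|\le d$ a point $y_A$ such that:

(a) $\varphi_i(y_A)=0$ for $i\in A$, and $\varphi_i(y_A)<0$ for the other $i\in\{1,\dots,k\}$;

(b) the functions $\varphi_i$, $i\in A$, are affine near $y_A$, with independent gradients;

(c) $y_A=\sum_{i\in A}u_i\nabla\varphi_i(y_A)$ for some $u_i>0$ with $\sum u_i<1$.

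For $k=n$, take $\varphi_i(y)=\langle b_i,y\rangle-\rho$ with $\rho>0$ small, and

$$y_A=\frac{\rho d}{d+1-|A|}\sum_{i\in A}b_i.$$

Then $\langle b_i,y_A\rangle$ equals $\rho$ for $i\in A$ and is nonpositive otherwise, so (a)–(c) hold.

Suppose that stage $k<m-1$ is complete. The points $y_A$ are distinct by (a). For each $A$ with $|A|<d$, choose a unit vector $e_A$ orthogonal to the gradients in (b). Choose also a smooth compactly supported function $\chi_A$, equal to $1$ near $y_A$ and to $0$ near all the other points. Define

$$\varphi_{k+1}(y)=\varepsilon\Big(\sum_{|A|<d}\chi_A(y)\langle e_A,y-y_A\rangle-\delta\Big),\qquad y_{A\cup\{k+1\}}=y_A+\delta e_A,$$

choosing first $\varepsilon>0$ small and then $\delta>0$ much smaller.

At every old point $\varphi_{k+1}=-\varepsilon\delta<0$, so (a)–(c) persist there. Near a new point, $\varphi_{k+1}$ is affine with gradient $\varepsilon e_A$, and it vanishes at that point. The functions indexed by $A$ retain their values and gradients there, and the remaining ones stay negative. Finally, (c) holds with the old coefficients and $u_{k+1}=\delta/\varepsilon$, once $\delta$ is small enough. This completes the induction.

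The total perturbation can be made arbitrarily small in $C^2$, with all the $y_A$ arbitrarily near $0$. For each $A\subset\{1,\dots,m-1\}$ with $|A|=d$, the point $(y_A,0)$ has the $n$ active constraints $A\cup\{0\}$. Their gradients are independent, and by (c) they have the positive multipliers $u_i$ and $u_0=1-\sum_{i\in A}u_i$. Each of these $\binom{m-1}d$ points is therefore a strict local minimizer. ∎

COROLLARY 4.5: *The estimates (1.2) and (1.3) hold.*

PROOF: Theorem 4.4 gives the lower bounds; for (1.3), take $n=\lfloor(m+1)/2\rfloor$. For the upper bounds we may suppose $m$ large, by Theorem 3.3.

If $2\le n\le\sqrt m$, the right side of (4.5) is $(1+O(n/m))\binom{m-1}{n-1}$.

If $\sqrt m<n\le(m+1)/2$, we use (4.4). The ratio $\sum_{j\le k}\binom{m+1}j\big/\binom{m+1}k$ increases with $k$ and is $O(\sqrt m)$ at $k=\lfloor(m+1)/2\rfloor$. Also $\binom{m+1}{n-1}\le4\binom{m-1}{n-1}$. So the third term is $O(m^{-1/2})\binom{m-1}{n-1}$. The last term is at most

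$$2m\Big(\frac{m+n}{2m}\Big)^n\binom mn\le2m^2\Big(\frac45\Big)^{\sqrt m}\binom{m-1}{n-1}.$$

This proves (1.2).

For arbitrary $n$, let $\theta=(1+\sqrt5)/2$. Expanding $(\theta^{-1}+\theta^{-2})^a=1$ gives $\binom ab\le\theta^{a+b}$. With $b=\lfloor(m-n)/2\rfloor$ and $a=n+b$, this bounds the last term of (4.4) by $2m\theta^m$ when $n\le m$. For $n>m$ that term vanishes. Therefore

$$\lambda\le\binom{m-1}{\lfloor(m-1)/2\rfloor}+O(2^m/m),$$

and Stirling's formula gives (1.3). ∎

The nonlinearity of the perturbations in Theorem 4.4 is essential. If the perturbed constraints of (4.6) remain affine, every nearby local minimizer is a vertex of the feasible polyhedron, since otherwise a limiting argument would give $u\in U_I$ and $0\ne h\in K_I$ with $H_u[h]\ge0$. By [7] there are then only $O(\theta^m)$ local minimizers, and only $O(m^{\lfloor n/2\rfloor})$ for fixed $n$. Perturbations that are arbitrarily small in $C^2$ raise these orders to $2^m/\sqrt m$ (for $n=\lfloor(m+1)/2\rfloor$) and to $m^{n-1}$, respectively.
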